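# The Generalisation Benefit of Invariance is Efficiently Attainable on Sets but not on Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Averaging a kernel over a group can divide the sample complexity by the order of the group, but computing the average directly takes time proportional to that order. It has been open whether the same benefit can always be had in polynomial time. We show that, under the learning with errors (LWE) assumption, it cannot. For the Gaussian kernel on simple graphs, we give a task that the averaged kernel solves from one example per class, and on which no polynomial time algorithm does noticeably better than chance. The gap persists for uniformly distributed inputs. Sobolev regression with a random group of translations of the $d$-torus needs only $O(d)$ examples but, under exponential LWE, time $2^{\Theta(d)}$. For sets of $N$ points the answer is the opposite: the benefit, which can be of order $N!$, is attainable in polynomial time.

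## 1 Introduction

The statistical case for building symmetry into a model is well understood. If the target is invariant to a finite group $G$, then averaging a kernel over $G$ can have the same effect as multiplying the number of examples by $|G|$ [3, 21, 28]. For the $N!$ relabellings of a set or a graph, this is an enormous factor.

The averaged kernel is, however, a sum of $|G|$ terms. Whether an efficient algorithm can match its statistical performance is a question raised by Díaz et al. [10] and pursued in [24, 25, 29]. The existing general algorithms either take time polynomial in the dimension of the feature space *before* symmetrisation, or use about as many group elements as the factor they gain. In both cases the gain is limited by the running time. The question has therefore remained open when invariance matters most, namely when the gain is superpolynomial.

In this work we give a negative answer under a standard cryptographic assumption. Our lower bounds apply to every learning algorithm, whether or not it uses kernels and whether or not its output is invariant. We also show that the size of the group is not the obstacle, since the same kernel and the same group are tractable when the inputs are sets.

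### 1.1 Summary of Contributions

Let $k$ be a Gaussian kernel with reproducing kernel Hilbert space (RKHS) $\mathcal H$. Let $\bar k$ be its average over $G$ and let $\tau=\mathbb E[\bar k(X,X)]$. Ridge regression with $\bar k$ on $n$ examples competes with any invariant $f\in\mathcal H$ up to an excess risk of
$$
\frac{\tau\|f\|_{\mathcal H}^2+8}{\sqrt n}.
$$
Without averaging $\tau=1$, while with it $\tau$ can be close to $1/|G|$. We say that the benefit of invariance is *efficiently attainable* if one can learn in time polynomial in $\tau\|f\|^2_{\mathcal H}$.

Section 3 studies $\bar k$ for the symmetric group. The main step is Lemma 4, which shows that on graphs $\bar k$ can measure distance to an arbitrary linear code. Our main results are in Section 4.

- **Sets (Theorem 5).** The benefit is efficiently attainable, for every distribution and bandwidth, by an exactly invariant predictor.
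- **Graphs (Theorem 6).** Under LWE it is not. There are tasks with $\tau\|f\|_{\mathcal H}^2\le 8$, and with labels computed by small circuits, on which no efficient learner does noticeably better than predicting $0$.
- **Uniform inputs (Theorem 7).** In the Sobolev model of [24, 25, 28], a random group of translations gives the rate $(n|G|)^{-2s/(2s+d)}$ from $n=2d$ onwards. Under exponential LWE, even constant accuracy takes time $2^{\Omega(d)}$. Time $2^{O(d)}$ suffices.

Our assumptions are collected in Section 2, and Section 5 compares our results with earlier work.

## 2 Background and Preliminaries

This section introduces averaged kernels, the computational model and the statistical benchmark. Auxiliary results are proved in Appendices A and B.

### 2.1 Averaged Kernels

Let $G$ be a finite group acting orthogonally on a Euclidean space. Let $k(x,y)=\exp(-\gamma\|x-y\|^2)$, with RKHS $\mathcal H$, and write $\mathcal Of(x)=|G|^{-1}\sum_g f(gx)$.

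**Lemma 1** ([11, Lemma 3]). The operator $\mathcal O$ is an orthogonal projection on $\mathcal H$. Its range $\overline{\mathcal H}$ consists of the invariant functions in $\mathcal H$ and, with the norm of $\mathcal H$, is an RKHS with kernel
$$
\bar k(x,y)=\frac1{|G|}\sum_{g\in G}k(x,gy).
$$
This kernel is invariant in each argument.

We consider two actions of the symmetric group $S_N$. A *set* is a tuple $x\in(\mathbb R^m)^N$, and $S_N$ permutes its points. A *graph* is a vector $x\in\{0,1\}^{\binom N2}$, and $S_N$ relabels its vertices. For graphs, $\|x-y\|^2=|x\triangle y|$ is the number of edges that lie in exactly one of the two.

### 2.2 Technical Setup and Assumptions

**Learners.** A learner is a randomised algorithm that returns a predictor $h$ with values in $[-1,1]$. Its running time includes reading the examples, training and one evaluation of $h$. Parameters are given in binary, and real numbers are read digit by digit. Our reductions sample real random variables to finite precision. At polynomial cost the resulting error is negligible next to the terms $2^{-\ell}$ below, so we do not track it.

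**Learning with errors.** Throughout, $\ell$ is a sufficiently large integer, $d=4\ell$, and $q\le 2\ell^8$ is the least prime exceeding $\ell^8$. Let $\mathbb T=\mathbb R/\mathbb Z$. For a uniform matrix $A\in\mathbb Z_q^{\ell\times d}$, an *LWE sample* is
$$
b=A^\top z/q+e_0\in\mathbb T^d,\qquad z\sim\operatorname{Unif}(\mathbb Z_q^\ell),\quad e_0\sim\mathcal N(0,\alpha_0^2I),\quad \alpha_0=\ell^{-7}.
$$
Let $\operatorname{adv}(S)$ be $2^{-\ell}$ plus the largest advantage with which a circuit of size $S$, given $A$, distinguishes an LWE sample from a uniform point of $\mathbb T^d$.

- The *LWE assumption* says that $\operatorname{adv}(\ell^c)\le\ell^{-c}$ for every $c$ and all large $\ell$.
- The *exponential LWE assumption* says that $\operatorname{adv}(2^{c\ell})\le2^{-c\ell}$ for some $c>0$ and all large $\ell$.

The first is supported by reductions from worst-case lattice problems [4, 23]. The second is consistent with the best known attacks.

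### 2.3 Kernel Ridge Regression and the Benefit of Invariance

Let $(X,Y)$ have any distribution with $|Y|\le1$, and put $L(h)=\mathbb E[(h(X)-Y)^2]$. Given $n$ i.i.d. examples and $\rho>0$, let $\hat f_\rho$ minimise
$$
\sum_{i=1}^n(f(X_i)-Y_i)^2+\rho\|f\|_{\mathcal H}^2
$$
over $\overline{\mathcal H}$. Let $\hat h_\rho$ be $\hat f_\rho$ clipped to $[-1,1]$. The following bound is a standard leave-one-out calculation, in the style of [12].

**Lemma 2.** Let $K$ be the Gram matrix of $\bar k$ on $n+1$ i.i.d. inputs. For every $f\in\overline{\mathcal H}$,
$$
\mathbb E L(\hat h_\rho)\le L(f)+\frac{\rho\|f\|_{\mathcal H}^2+8\,\mathbb E\operatorname{Tr}\big(K(K+\rho I)^{-1}\big)}{n+1}.
$$
If $\mathbb E[\bar k(X,X)]\le\tau$ and $\rho=\tau\sqrt n$, the fraction is at most $(\tau\|f\|_{\mathcal H}^2+8)/\sqrt n$.

*Proof.* Fit all $n+1$ examples. Let $r_i$ be the residuals and $H=K(K+\rho I)^{-1}$. The fit that omits example $i$ has residual $r_i/(1-H_{ii})$ on that example. Its loss $L_i$ after clipping therefore satisfies $L_i\le4$ and $(1-H_{ii})^2L_i\le r_i^2$, which give $L_i\le r_i^2+8H_{ii}$. By optimality of the fit,
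$$
\sum_i r_i^2\le\sum_i(f(X_i)-Y_i)^2+\rho\|f\|_{\mathcal H}^2 .
$$
Each $L_i$ has mean $\mathbb EL(\hat h_\rho)$, so summing proves the first statement. The second follows from $\operatorname{Tr}H\le\operatorname{Tr}K/\rho$. ∎

**Definition.** The benefit of invariance is *efficiently attainable* for a family of actions if there is a learner with the following guarantee. It is given $\gamma$, $\tau$, $C$, $\delta$ and examples from any distribution with $\mathbb E[\bar k(X,X)]\le\tau$. It runs in time polynomial in $C$, $1/\delta$ and the bit lengths of the parameters and of one example. It achieves
$$
\mathbb EL(h)\le L(f)+\delta\quad\text{for all }f\in\overline{\mathcal H}\text{ with }\tau\|f\|_{\mathcal H}^2\le C .
$$

By Lemma 2, $\lceil(C+8)^2/\delta^2\rceil$ examples always suffice, so the only issue is computation.

## 3 Structure of $\bar k$ for the Symmetric Group

On sets, $\bar k$ is a normalised permanent, as in [7]. Its values can be far too small to estimate by sampling permutations uniformly, but they can still be estimated to small relative error.

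**Lemma 3.** Given sets $x,y$ and $\varepsilon,\zeta,p\in(0,1)$, one can compute $\tilde k$ such that $|\tilde k-\bar k(x,y)|\le\varepsilon\bar k(x,y)+\zeta$ with probability at least $1-p$. The time is polynomial in the input length, $1/\varepsilon$ and $\log(1/(\zeta p))$.

*Proof.* We have $\bar k(x,y)=\operatorname{per}(W)/N!$, where $W_{ij}=\exp(-\gamma\|x_i-y_j\|^2)\in[0,1]$. Round each entry down by at most $\zeta/N$, to a non-negative rational. This lowers $\operatorname{per}(W)/N!$ by at most $\zeta$. Jerrum, Sinclair and Vigoda [15] show that the permanent of a non-negative rational matrix can be estimated to relative error $\varepsilon$, with failure probability $p$, in time polynomial in its length, $1/\varepsilon$ and $\log(1/p)$. ∎

On graphs, $\bar k$ is much richer. For $x\in\mathbb Z_q^d$, let $|x|_1$ be the least $\ell_1$ norm of an integer representative. Fix $\gamma=\ell^{-3}$ and, for $A\in\mathbb Z_q^{\ell\times d}$, define
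$$
F_A(x)=\sum_{z\in\mathbb Z_q^\ell}\exp\big(-2\gamma\,|x-A^\top z|_1\big).
$$

**Lemma 4.** From any $A$ one can compute, in time polynomial in $\ell$, an integer $N\le\ell^{O(1)}$, a rational $c_A>0$ and, for any given $x\in\mathbb Z_q^d$, a simple graph $\Gamma(x)$ on $N$ vertices, such that
$$
F_A(x-y)\le\frac{\bar k(\Gamma(x),\Gamma(y))}{c_A}\le F_A(x-y)+2^{-\ell}\qquad\text{for all }x,y .
$$
Moreover, an element of $x+A^\top\mathbb Z_q^\ell$ can be computed in polynomial time from any relabelled copy of $\Gamma(x)$.

*Proof.* Lemma B.1 gives a graph $Z_0$ with marked vertices $(j,a)$, for $1\le j\le d$ and $a\in\mathbb Z_q$. Its automorphism group is $\mathbb Z_q^\ell$, and $z$ sends $(j,a)$ to $(j,a+(A^\top z)_j)$.

Add a vertex $w_{j,a}$ adjacent only to $(j,a)$, and a vertex $u_j$ adjacent to $(j,a)$ for all $a$. Call the result $Z_1$, and let $N_1\ge dq$ be its number of vertices. Each automorphism of $Z_0$ extends to $Z_1$. By Lemma B.1, distinct vertices of $Z_1$ have distinct neighbourhoods within $Z_0$.

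Replace each vertex of $Z_0$ by an independent *block* of $M=N_1^8$ copies with the same adjacencies, and regard each added vertex as a block of size one. This gives a graph $Z$ on $N\le MN_1$ vertices. Obtain $\Gamma(x)$ from $Z$ by joining $u_j$ to $w_{j,x_j+a}$ for all $j$ and all $1\le a\le(q-1)/2$. Then
$$
|\Gamma(x)\triangle\Gamma(y)|=2|x-y|_1 .
$$

Let $\mathcal A\subset S_N$ consist of the permutations that move whole blocks according to an extended automorphism of $Z_0$. Put $c_A=|\mathcal A|/(q^\ell N!)$. Each $z$ corresponds to $|\mathcal A|/q^\ell=(M!)^{|V(Z_0)|}$ elements of $\mathcal A$, and these send $\Gamma(y)$ to $\Gamma(y+A^\top z)$. So $\mathcal A$ contributes exactly $c_AF_A(x-y)$ to $\bar k(\Gamma(x),\Gamma(y))$. It remains to bound the contribution of the other permutations.

**Claim.** If $\pi\in S_N$ differs from every element of $\mathcal A$ in at least $i$ places, then $|Z\triangle\pi Z|\ge\nu i$, where $\nu=N_1^3/4$.

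*Proof of claim.* Let $\theta=M/(2N_1^2)$. For vertices $a,b$ of $Z_0$, say that $a$ *feeds* $b$ if $\pi$ sends at least $\theta$ vertices of block $a$ into block $b$. If some $s$ blocks together fed fewer than $s$ blocks, counting their vertices would give
$$
sM\le(s-1)M+N_1^2\theta+N_1,
$$
which is false. By Hall's theorem, there is a permutation $\sigma$ of the vertices of $Z_0$ such that each $a$ feeds $\sigma(a)$.

If $\sigma$ is not an automorphism, then $\pi$ changes the adjacency of at least $\theta^2=\nu MN_1\ge\nu i$ pairs.

Otherwise, extend $\sigma$ to $Z_1$. Call a vertex of block $a$ *misplaced* if $\pi$ sends it to a block $b\ne\sigma(a)$. Away from the misplaced vertices $\pi$ agrees with an element of $\mathcal A$, so at least $i$ vertices are misplaced. For each of them, there is a vertex $c$ of $Z_0$ such that $\sigma(c)$ is adjacent to exactly one of $b$ and $\sigma(a)$. Thus $\pi$ changes its adjacency to every correctly placed vertex of block $c$, of which there are at least $\theta$. These pairs are all distinct, and $\theta\ge\nu$. ∎

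At most $|\mathcal A|N^i$ permutations are at Hamming distance exactly $i$ from $\mathcal A$. For each of them $|\Gamma(x)\triangle\pi\Gamma(y)|\ge\nu i-dq$, because each graph has at most $dq/2$ edges outside $Z$. The total contribution from outside $\mathcal A$ is therefore at most
$$
c_A\,q^\ell e^{\gamma dq}\sum_{i\ge1}(Ne^{-\gamma\nu})^i\le c_A2^{-\ell}.
$$
Here we used $q^\ell e^{\gamma dq}\le e^{N_1}$, $N\le N_1^9$ and $\gamma\nu\ge N_1^2$.

Finally, in a relabelled copy of $\Gamma(x)$, the large blocks are the classes of $M$ vertices with equal neighbourhoods. Contract them and use Lemma B.1 to identify the graph that they form with $Z_0$. This names the vertices $u_j$ and $w_{j,a}$ correctly up to an automorphism $z$, so the edges between them reveal $x+A^\top z$. ∎

## 4 Generalisation in Polynomial Time

### 4.1 Sets

**Theorem 5.** For $S_N$ acting on sets, there is a learner with the following guarantee. Given $\gamma,\tau,\rho>0$, $\delta\in(0,1)$ and $n$ examples from a distribution with $\mathbb E[\bar k(X,X)]\le\tau$, it returns an exactly invariant predictor $h$ such that
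$$
\mathbb EL(h)\le\mathbb EL(\hat h_\rho)+\delta .
$$
Its running time is polynomial in the input length, $1/\delta$ and $\tau/\rho$. In particular, the benefit of invariance is efficiently attainable on sets.

*Proof.* Write $\hat f_\rho(x)=\kappa_x^\top(K+\rho I)^{-1}\mathbf Y$, where $K$ is now the training Gram matrix and $(\kappa_x)_i=\bar k(x,X_i)$. Put
$$
U=1+\frac{16(n+1)\tau}{\rho\delta},\qquad\eta=\frac{\delta}{32n^2U}.
$$
Estimate $K$ and $\kappa_x$ entrywise by Lemma 3, with $\varepsilon=\eta/(2U)$, $\zeta=\min(1,\eta\rho)/2$ and $p=\delta/(16(n+1)^2)$. Let $h(x)$ be $\tilde\kappa_x^\top(\tilde K+\rho I)^{-1}\mathbf Y$ clipped to $[-1,1]$, or $0$ if the matrix is singular. We sort the points of $x$ lexicographically before computing $\tilde\kappa_x$, and we fix the random bits at training time. This makes $h$ an exactly invariant function.

Let $X$ be a test input. By Markov's inequality, with probability at least $1-\delta/16$ the diagonal values of $\bar k$ at $X,X_1,\dots,X_n$ are all at most $U\rho$. The off-diagonal values then are too, by Cauchy–Schwarz. So, with probability at least $1-\delta/8$, these bounds hold and every estimate has error at most $\eta\rho$.

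On this event $\|\tilde K-K\|\le n\eta\rho\le\rho/2$. Hence
$$
\|(\tilde K+\rho I)^{-1}\|\le2/\rho,\qquad\|(\tilde K+\rho I)^{-1}-(K+\rho I)^{-1}\|\le2n\eta/\rho .
$$
Since $\|\mathbf Y\|\le\sqrt n$, it follows that
$$
|h(X)-\hat h_\rho(X)|\le2n\eta+2n^2U\eta\le\delta/8 .
$$
On $[-1,1]$ the loss is $4$-Lipschitz and at most $4$, so the risks differ by at most $\delta/2+\delta/2$. For the last statement, take $n$ to be a sufficiently large square, set $\rho=\tau\sqrt n$ and apply Lemma 2. ∎

To see the size of the gain, suppose that distinct points of each input satisfy $\gamma\|x_i-x_j\|^2\ge2\log N$. The permanent of a non-negative matrix is at most the product of its row sums, so $\bar k(x,x)\le e/N!$. Theorem 5 then learns invariant targets with $\|f\|^2_{\mathcal H}$ of order $N!$ in polynomial time.

### 4.2 Graphs

We now give our main result. For a matrix $A$, define a distribution $P_A$ on examples $(X,Y)$ as follows.

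1. Draw $Y\in\{\pm1\}$ and $z\in\mathbb Z_q^\ell$ uniformly.
2. Let $e$ be $qe_0$ rounded to the nearest integer vector, where $e_0$ is the LWE noise. Reset $e$ to $0$ if $\|e\|_1>18\ell^2$.
3. With $t=(\frac{q-1}2,0,\dots,0)$, let $X$ be a uniformly random relabelling of
$$
\Gamma\big(A^\top z+e+\mathbf 1\{Y=-1\}\,t\big).
$$

**Theorem 6.** Let $A$ be uniform, $\gamma=\ell^{-3}$ and $\tau=2c_A$.

1. With probability $1-o(1)$ over $A$, the following hold throughout the support of $P_A$.
   - We have $\bar k(X,X)\le\tau$, and some $f\in\overline{\mathcal H}$ with $\tau\|f\|_{\mathcal H}^2\le8$ satisfies $f(X)=Y+O(1/\ell)$.
   - For any positive example $X_+$ and negative example $X_-$, the sign of $\bar k(X_+,X)-\bar k(X_-,X)$ is $Y$.
   - A circuit of polynomial size computes $Y$ from $X$.
2. There is an absolute constant $c$ such that any learner that is given $A$ and examples from $P_A$, and runs in time $T\ge\ell$, has
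$$
\mathbb EL(h)\ge1-O(\operatorname{adv}(T^c)),
$$
where the expectation includes $A$.

Consequently, under the LWE assumption, the benefit of invariance is not efficiently attainable on graphs.

*Proof.* For $z\ne0$, the vector $A^\top z$ is uniform. Since $\sum_{a\in\mathbb Z}e^{-2\gamma|a|}\le2/\gamma$, the terms of $F_A(x)$ with $z\ne0$ have total mean at most
$$
q^\ell\Big(\frac2{\gamma q}\Big)^{4\ell}=\Big(\frac{16\ell^{12}}{q^3}\Big)^\ell\le8^{-\ell}.
$$
The remaining term of $F_A(t)$ is $e^{-\gamma(q-1)}\le8^{-\ell}$. By Markov's inequality, with probability $1-o(1)$,
$$
1\le F_A(0)\le1+2^{-\ell},\qquad F_A(t)\le2^{-\ell}.
$$
Lemma 4 then gives $\bar k(\Gamma(x),\Gamma(x))\le2c_A$ for all $x$.

The function $F_A$ is even and is periodic under $A^\top\mathbb Z_q^\ell$. Shifting its argument by $e'$ changes it by a factor of at most $\exp(2\gamma|e'|_1)$. So whenever $|e'|_1\le36\ell^2$,
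$$
F_A(e')=1+O(1/\ell),\qquad F_A(e'\pm t)=O(2^{-\ell}).
$$
By Lemma 4, $\bar k/c_A$ is thus $1+O(1/\ell)$ on pairs with equal labels and $O(2^{-\ell})$ on pairs with opposite labels. This proves the statement about $X_\pm$. It also shows that
$$
f=\frac{\bar k(\Gamma(0),\cdot)-\bar k(\Gamma(t),\cdot)}{c_A}
$$
satisfies $f(X)=Y+O(1/\ell)$. By Lemma 1 and $\bar k\ge0$, we have $f\in\overline{\mathcal H}$ and $\|f\|_{\mathcal H}^2\le4/c_A$.

For the circuit, consider the vectors $v\in\{1\}\times\{0,\dots,\ell^3\}^{d-1}$. Any two are linearly independent modulo $q$, so the events $Av\equiv0$ are pairwise independent. Each has probability $q^{-\ell}$, and there are at least $\ell^{12\ell-3}$ of them. By Chebyshev's inequality, one occurs with probability $1-o(1)$. If $x$ is the vector that Lemma 4 recovers from $X$, then for this $v$,
$$
\langle v,x\rangle\equiv\langle v,e\rangle+\mathbf 1\{Y=-1\}\tfrac{q-1}2\pmod q .
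$$
This determines $Y$, because $|\langle v,e\rangle|\le18\ell^5<q/8$.

For the second part we build a distinguisher. Given $(A,b)$, it draws its own training set from $P_A$ and runs the learner. It then draws $Y$, lets $X$ be a random relabelling of $\Gamma(\lfloor qb\rceil+\mathbf 1\{Y=-1\}t)$, and accepts with probability $(1+Yh(X))/2$.

If $b$ is uniform, then $Y$ is independent of $(h,X)$ and the acceptance probability is $1/2$. If $b$ is an LWE sample, then $(X,Y)$ is a fresh example from $P_A$, except when the noise would have been reset. A reset requires the standard Gaussian vector $g=e_0/\alpha_0$ to have $\|g\|_1>2d$, which has probability at most $(2e^{-3/2})^d\le2^{-\ell}$. Hence $\mathbb E[Yh(X)]=O(\operatorname{adv}(T^c))$. The bound follows from $(h(X)-Y)^2\ge1-2Yh(X)$.

Finally, a learner as in the Definition, run with $C=8$ and $\delta=1/2$, would have $\mathbb EL(h)\le1/2+o(1)$ by the first part. Under LWE this contradicts the second part. ∎

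Under exponential LWE, constant improvement on the zero predictor takes time $2^{N^{\Omega(1)}}$. The difficulty is not graph isomorphism, which takes quasipolynomial time in general [2] and reduces to linear algebra on these graphs by Lemma 4. Nor is it a lack of expressive power, since a small circuit computes the label.

Some complexity assumption is unavoidable. If $\mathsf P=\mathsf{NP}$, approximate counting [27] gives the analogue of Lemma 3 for graphs, and the risk bound of Theorem 5 follows by the same proof.

### 4.3 Uniformly Distributed Inputs

The distribution $P_A$ is tightly clustered, and one might hope that the gap disappears for well spread data. We show that it persists in the model for which Tahmasebi and Jegelka [28] computed the gain from invariance.

Fix an integer $s$ with $d/2<s\le d^2$. On $\mathbb T^d$, use the Sobolev norm
$$
\|f\|_s^2=\sum_{u\in\mathbb Z^d}(1+\|u\|^2)^s|\hat f(u)|^2 .
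$$
The group $G_A=\{A^\top z/q:z\in\mathbb Z_q^\ell\}$ acts by translation, and it has order $q^\ell$ with probability $1-o(1)$. Its invariant functions are those whose Fourier coefficients are supported on
$$
\Lambda_A=\{u\in\mathbb Z^d:Au\equiv0\bmod q\}.
$$

Let $\omega_d$ be the volume of the unit ball. Let $R^2$ be the least integer for which $W=\omega_dR^d/q^\ell$ is at least $d$. Then $R=\Theta(\ell^{5/2})$ and $W\le2d$. Put $B=R^s$ and
$$
\mathcal F_A=\{f\text{ invariant to }G_A:\ \|f\|_s\le B,\ \|f\|_\infty\le1\}.
$$
In this subsection $X$ is uniform on $\mathbb T^d$ and $Y=f(X)+\xi$, with independent noise $\xi\sim\mathcal N(0,1)$.

**Theorem 7.** Let $A$ be uniform and known to the learner.

1. For $2d\le n\le2^d$, there is an invariant estimator $\tilde f$, with expected running time $2^{O(d)}$, such that
$$
\mathbb E_A\sup_{f\in\mathcal F_A}\mathbb E\|\tilde f-f\|_2^2\le7\Big(\frac{\omega_d}{nq^\ell}\Big)^{\frac{2s}{2s+d}}B^{\frac{2d}{2s+d}}\le7\sqrt{\frac{2d}n}.
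$$
2. There is an absolute constant $c$ such that the following holds for any learner running in time $T\ge\ell$ and any $\delta\in(0,1/2)$. Put $S=(T/\delta)^c$. With probability at least $1-5/d-S\operatorname{adv}(S)$ over $A$,
$$
\sup_{f\in\mathcal F_A}\mathbb E\|h-f\|_2^2>\tfrac12-\delta .
$$

*Proof.* For the first part, let $r=R(n/W)^{1/(2s+d)}\in[R,2R]$ and $\varepsilon_n=(W/n)^{2s/(2s+d)}$. The claimed bound is $7\varepsilon_n$. Estimate the Fourier coefficients at the points $u\in\Lambda_A$ with $\|u\|\le r$ by sample means, and set the others to zero.

Each estimate has variance at most $2/n$, and the squared bias is at most $B^2r^{-2s}=\varepsilon_n$. Since $r<q$, each non-zero integer vector of length at most $r$ lies in $\Lambda_A$ with probability $q^{-\ell}$. By Lemma A.1, the expected number of estimated coefficients is at most
$$
1+2\omega_dr^d/q^\ell=1+2n\varepsilon_n\le3n\varepsilon_n .
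$$
This gives the risk bound. The points of a lattice in a ball can be listed in time $2^{O(d)}$ times one plus their number [8], which gives the running time.

For the second part, let $V=\{v\in\mathbb Z^d:0<\|v\|\le R\}$ and $f_v(x)=\cos2\pi\langle v,x\rangle$. If $v\in V\cap\Lambda_A$, then $f_v\in\mathcal F_A$, because $(1+R^2)^s\le2R^{2s}$. By Lemma A.1, such a $v$ exists with probability at least $1-5/d$. We show that, for most $A$, the learner fails on every such $f_v$.

Given $A$ and a data set of size $n\le T$, run the learner and apply Lemma A.2 to $h$, with threshold $\delta/4$ and range $\lceil R\rceil$. This produces a list of at most $64/\delta^2$ frequencies. Let $p(A,v)$ be the probability that $v$ is listed when the data come from $f_v$.

If $\mathbb E\|h-f_v\|_2^2\le\frac12-\delta$, then $\mathbb E\operatorname{Re}\hat h(v)\ge\delta/2$. In that case $|\hat h(v)|\ge\delta/4$ with probability at least $\delta/4$, and so
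$$
p(A,v)\ge\delta/8. \tag{1}
$$

We compare the true data with data that can be generated almost without knowing $v$. Let $i$ be the first index with $v_i\ne0$, and let $\mathbf 1_i$ be the corresponding unit vector. Put $\alpha=\ell^{-4}$ and $\beta=\alpha\|v\|=O(\ell^{-3/2})$. A *simulated example* is
$$
X=A^\top z/q+e+a\mathbf 1_i,\qquad Y=\operatorname{Lab}_\beta(v_ia),
$$
where $z\in\mathbb Z_q^\ell$ and $a\in\mathbb T$ are uniform, $e\sim\mathcal N(0,\alpha^2I)$, and $\operatorname{Lab}_\beta$ is the randomised map of Lemma A.3. This law depends on $v$ only through its *type* $(i,v_i,\|v\|^2)$. There are at most $2dR^3$ types. Let $p'(A,v)$ be the probability that $v$ is listed when the examples are simulated.

**Claim.** For each $v\in V$,
$$
\big|\mathbb E[p(A,v)-p'(A,v)\mid v\in\Lambda_A]\big|\le n\operatorname{adv}(S).
$$

*Proof of claim.* Suppose we receive a uniform matrix $A^\circ$ and $n$ independent vectors, which are either all uniform or all LWE samples for $A^\circ$. By a hybrid argument, the advantage in distinguishing these cases is at most $n$ times the advantage for one sample.

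Replace column $i$ of $A^\circ$ by the unique column that makes $Av\equiv0$. The resulting matrix $A$ is uniform conditional on $v\in\Lambda_A$.

Let $P=I-\mathbf 1_iv^\top/v_i$. Then $v^\top P=0$, and $P$ alters only coordinate $i$ of a vector. Also $\|P\|\le2R\le\alpha/\alpha_0$, so $\Sigma=\alpha^2I-\alpha_0^2PP^\top$ is positive semidefinite. For each received vector $b$, draw $e_1\sim\mathcal N(0,\Sigma)$ and a uniform $a'\in\mathbb T$, and set
$$
X=b+e_1+a'\mathbf 1_i,\qquad Y=\operatorname{Lab}_\beta\big(\langle v,X\rangle-\langle v,e_1\rangle\big).
$$

If $b$ is uniform, then $X$ is uniform and independent of $\langle v,e_1\rangle\sim\mathcal N(0,\beta^2)$. By Lemma A.3, $(X,Y)$ is within $2^{-\ell}$ in total variation of a true example for $f_v$.

If $b=(A^\circ)^\top z/q+e_0$, then $b$ differs from $A^\top z/q+Pe_0$ only in coordinate $i$. Absorbing the difference into $a'$ gives
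$$
X=A^\top z/q+e+a\mathbf 1_i,\qquad e=Pe_0+e_1\sim\mathcal N(0,\alpha^2I),
$$
with $a$ uniform and independent of $(A,z,e)$. Since $Av\equiv0$ and $v^\top P=0$, we have $\langle v,X\rangle-\langle v,e_1\rangle=v_ia$ in $\mathbb T$. So $(X,Y)$ is exactly a simulated example.

Testing whether $v$ is listed is therefore a distinguisher, and it has size at most $S$ when $c$ is large enough. ∎

Next, fix a type and let $A$ be uniform. We show that the list obtained from simulated data meets $V\cap\Lambda_A$ with probability at most $3\operatorname{adv}(S)$. Given $(A,b)$, a distinguisher can generate this list by itself. If the list contains some $u\in V\cap\Lambda_A$, it takes the first such $u$ and accepts when $\langle u,b\rangle$ is within $1/4$ of an integer. Otherwise it rejects. Once $u$ is found, it accepts a uniform $b$ with probability $1/2$. It accepts an LWE sample with probability $1-o(1)$, because $\alpha_0R=o(1)$. The bound follows.

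By Lemma A.1, $|V|q^{-\ell}\le4d$. Summing the claim over $V$ and the last bound over types gives
$$
\mathbb E\sum_{v\in V\cap\Lambda_A}p(A,v)\le\Big(4dn+2dR^3\cdot\frac{64}{\delta^2}\cdot3\Big)\operatorname{adv}(S).
$$
By Markov's inequality, (1) holds for some $v\in V\cap\Lambda_A$ with probability at most $S\operatorname{adv}(S)$. ∎

Under LWE, no polynomial number of examples lets an efficient learner reach an accuracy that invariance provides from $O(d)$ examples. Under exponential LWE, the time needed to reach worst-case risk $1/4$ is $2^{\Theta(d)}$. The radius $B$ is exponentially large and enters the input through its bit length. There is thus no conflict with the algorithms of [24, 25], whose risk bounds grow with the norm of the target.

## 5 Related Work

The statistical benefit of invariance in kernel methods is quantified in [3, 11, 21, 28]. On the algorithmic side, Díaz et al. [10] treat polynomial kernels for particular families of groups. Soleymani et al. [24, 25] enforce exact invariance for general groups, in time polynomial in the dimension of an ambient feature space. Their rate is optimal for finite dimensional classes. For Sobolev classes it is the rate without invariance, and they leave the optimal computational trade-off open. Tahmasebi, Weber and Jegelka [29] show that partial augmentation recovers the full benefit once the number of sampled group elements reaches the ratio of the ambient dimension to the invariant dimension. Our results concern the regime where that ratio is superpolynomial.

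Earlier hardness results are of a different kind. Gärtner, Flach and Wrobel [13] show that computing a graph kernel that separates all isomorphism classes is as hard as graph isomorphism. This does not rule out matching the kernel's risk by other means. Kiani et al. [17] prove correlational statistical query lower bounds for classes of invariant networks. Theorem 6 holds for all algorithms, and for a kernel class with constant margin.

Several of our tools have antecedents.

- Cuturi [7] introduced permanents as kernels on clouds of points. Theorem 5 combines this identity with the algorithm of [15] and a perturbation bound.
- Lemma B.1 is a version of the construction of Cai, Fürer and Immerman [6]. Related gadgets give hardness of approximate graph isomorphism [22]. Lemma 4 needs more than a bound on the best alignment, since it must control the sum over all $N!$ alignments.
- Hardness of learning from encryption goes back to Kearns and Valiant [16]. The noisy cosets in $P_A$ are ciphertexts in the style of [14], and similar distributions give hardness of robust classification [9].
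- Song, Zadik and Bruna [26] prove that a noisy cosine of a hidden linear form is hard to learn, building on continuous LWE [5]. In Theorem 7 the learner also knows the group, which typically leaves only $O(d)$ candidate frequencies. Our handling of this information is related to the reduction for LWE with hints in [19].

## 6 Discussion

We have shown that, under LWE, the generalisation benefit of invariance can be out of reach of every efficient algorithm. Whether this happens depends on the action and not only on the group.

The results have limits. The algorithm of Theorem 5 inherits the high polynomial running time of permanent approximation, and it does not cover regularisation that is exponentially small relative to $\tau$. The graphs in Theorem 6 are specially constructed, and the exponent in $2^{N^{\Omega(1)}}$ is small. It remains to identify natural classes of graphs on which the benefit is attainable. The proof of Theorem 5 shows that it would be enough to approximate $\bar k$ to small relative error on such a class.

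## A Useful Results

**Lemma A.1.** For $r\ge d^{3/2}$, the number of $u\in\mathbb Z^d$ with $\|u\|\le r$ lies between $\omega_dr^d/2$ and $2\omega_dr^d$. With the notation of Section 4.3, $\mathbb P(V\cap\Lambda_A=\varnothing)\le5/d$.

*Proof.* The union of the unit cubes centred at these points contains the ball of radius $r-\sqrt d/2$ and lies in the ball of radius $r+\sqrt d/2$. This gives the first statement.

Every non-primitive vector of $V$ is a multiple, by an integer between $2$ and $R$, of a vector of length at most $R/2$. So there are at most $2R\,2^{-d}\omega_dR^d$ of them. Hence $V$ contains at least $\omega_dR^d/5\ge dq^\ell/5$ primitive vectors, no two of which are equal up to sign.

Any two of these have a non-zero $2\times2$ minor, of absolute value at most $R^2<q$. They are therefore linearly independent modulo $q$. The events that they lie in $\Lambda_A$ are pairwise independent, each with probability $q^{-\ell}$, and Chebyshev's inequality completes the proof. ∎

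The next lemma is the search for large Fourier coefficients of [1, 18], adapted to the torus.

**Lemma A.2.** Suppose we have query access to a measurable $h:\mathbb T^d\to[-1,1]$, a threshold $\eta\in(0,1)$ and a range $Q\ge 2$. In time polynomial in $d$, $\log Q$ and $1/\eta$, one can list at most $4/\eta^2$ integer vectors such that, with probability at least $1/2$, the list contains every $u$ with $\|u\|_\infty\le Q$ and $|\hat h(u)|\ge\eta$.

*Proof.* Let $m$ be least with $2^m>2Q$. Form a chain of lattices $\mathbb Z^d=J_0\supset\dots\supset J_{dm}=2^m\mathbb Z^d$ by doubling one coordinate at a time. The weight of a coset $a+J_j$ is
$$
\sum_{u\in a+J_j}|\hat h(u)|^2=\mathbb E\big[h(X)h(X+Z)\cos2\pi\langle a,Z\rangle\big],
$$
where $X$ is uniform on $\mathbb T^d$ and $Z$ is uniform on the finite group $J_j^*/\mathbb Z^d$. So a weight can be estimated to within $\eta^2/4$ by sampling.

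Descend the chain. At each level, split every retained coset in two and retain those with estimated weight at least $\eta^2/2$. Return the empty list if more than $4/\eta^2$ cosets are ever retained. By Hoeffding's inequality, polynomially many samples make all estimates accurate with probability at least $1/2$. In that case every coset of weight at least $\eta^2$ is retained, and by Parseval's identity the limit is never exceeded. Return the representatives of the final cosets in $(-2^{m-1},2^{m-1}]^d$. ∎

The last lemma undoes a small Gaussian perturbation of the phase. The general approach, rejection sampling from a signed kernel, also appears in [20].

**Lemma A.3.** For $0<\beta\le1/(100\ell)$, there is an efficient randomised map $\operatorname{Lab}_\beta:\mathbb T\to\mathbb R$ with the following property. For every $t\in\mathbb T$ and $Z'\sim\mathcal N(0,1)$, the law of $\operatorname{Lab}_\beta(t+\beta Z')$ is within $2^{-\ell}$ of $\mathcal N(\cos2\pi t,1)$ in total variation.

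*Proof.* Let $\varphi$ be the standard normal density, and let $\psi(y,w)=\varphi(y-\cos2\pi w)$, which is entire in $w$. Put $r=2\sqrt\ell$. If $|\operatorname{Im}w|\le\beta r$, then $\cos2\pi w=a+\mathrm ib$ with $|b|\le\sinh(2\pi\beta r)\le1/r$. Moreover,
$$
\operatorname{Re}\psi(y,w)=e^{b^2/2}\varphi(y-a)\cos(b(y-a)).
$$
This function of $y$ integrates to $1$ and is positive for $|y-a|\le r$. So its negative part has mass at most $4e^{-2\ell}$. Its normalised positive part $\psi^+(\cdot,w)$ is therefore within $8e^{-2\ell}$ of it in $L_1$. We can sample from $\psi^+(\cdot,w)$ by rejection from $\mathcal N(a,1)$, with acceptance probability at least $e^{-b^2/2}\ge1/2$.

To compute $\operatorname{Lab}_\beta(t)$, draw $Z\sim\mathcal N(0,1)$. Return $0$ if $|Z|>r$, and otherwise return a sample from $\psi^+(\cdot,t+\mathrm i\beta Z)$.

The event $Z^2+Z'^2\le r^2$ has probability $1-e^{-2\ell}$. Conditional on it, $Z'+\mathrm iZ$ is bounded and rotation invariant. By the mean value property, the conditional mean of $\operatorname{Re}\psi(y,t+\beta(Z'+\mathrm iZ))$ is $\varphi(y-\cos2\pi t)$. The total variation distance is thus at most $5e^{-2\ell}\le2^{-\ell}$. ∎

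## B Results Leading to Lemma 4

**Lemma B.1.** From $A\in\mathbb Z_q^{\ell\times d}$ one can construct in polynomial time a simple graph $Z_0$, with distinct marked vertices $(j,a)$ for $1\le j\le d$ and $a\in\mathbb Z_q$, that has the following properties.

1. Its automorphism group is $\mathbb Z_q^\ell$, and $z$ sends $(j,a)$ to $(j,a+(A^\top z)_j)$.
2. Distinct vertices have distinct neighbourhoods, and every neighbourhood contains an unmarked vertex.
3. An isomorphism from any relabelled copy onto $Z_0$ can be found in polynomial time.

*Proof.* Represent the entries of $A$ in $\{1,\dots,q\}$. Compute each coordinate of $A^\top z$ by its own chain of additions, starting with $z_1+z_2$ and adding one input $z_i$ at a time. Call the inputs and the partial sums *variables*. There are at most $d\ell q$ additions, and each involves three distinct variables.

For each variable $y$, take a cycle of length $3q$, coloured periodically with three new colours. Name the vertices of the first colour $(y,a)$, for $a\in\mathbb Z_q$, in the direction in which the colours increase. The marked vertices $(j,a)$ are those of the last variable in chain $j$. For each addition $y=y'+y''$ and each $a,b\in\mathbb Z_q$, add a vertex adjacent to $(y',a)$, $(y'',b)$ and $(y,a+b)$. Use one new colour per addition.

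A colour-preserving automorphism acts on each cycle by a rotation $(y,a)\mapsto(y,a+t_y)$. A family of rotations extends to an automorphism if and only if $t_y=t_{y'}+t_{y''}$ for every addition, and the extension is then unique. So the rotations of the input cycles are free and determine the others, as in the first property.

Number the colours from $2$ upwards, and replace colour $c$ by a pendant path with $c$ new vertices. The coloured graph has minimum degree at least $2$. It is therefore recovered, together with its colours, by repeatedly deleting leaves, and the automorphism group is unchanged.

Every vertex is now adjacent to a path vertex, which is unmarked. Two vertices with the same neighbourhood would give an automorphism of order $2$, which is impossible because $q$ is odd. This proves the second property.

For the third, recover the colours and choose any vertex of the first colour as the origin of each input cycle. For each addition in turn, the vertex adjacent to the origins of $y'$ and $y''$ identifies the origin of $y$. Since the input cycles can be rotated freely, the resulting naming is an isomorphism. ∎

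## References

1. A. Akavia, S. Goldwasser, S. Safra. Proving hard-core predicates using list decoding. FOCS 2003.
2. L. Babai. Graph isomorphism in quasipolynomial time. STOC 2016.
3. A. Bietti, L. Venturi, J. Bruna. On the sample complexity of learning under geometric stability. NeurIPS 2021.
4. Z. Brakerski, A. Langlois, C. Peikert, O. Regev, D. Stehlé. Classical hardness of learning with errors. STOC 2013.
5. J. Bruna, O. Regev, M. J. Song, Y. Tang. Continuous LWE. STOC 2021.
6. J.-Y. Cai, M. Fürer, N. Immerman. An optimal lower bound on the number of variables for graph identification. Combinatorica, 1992.
7. M. Cuturi. Permanents, transportation polytopes and positive definite kernels on histograms. IJCAI 2007.
8. D. Dadush, C. Peikert, S. Vempala. Enumerative lattice algorithms in any norm via M-ellipsoid coverings. FOCS 2011.
9. A. Degwekar, P. Nakkiran, V. Vaikuntanathan. Computational limitations in robust classification and win-win results. COLT 2019.
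10. M. Díaz, D. Drusvyatskiy, J. Kendrick, R. R. Thomas. Invariant kernels: rank stabilization and generalization across dimensions. Preprint, 2025.
11. B. Elesedy. Provably strict generalisation benefit for invariance in kernel methods. NeurIPS 2021.
12. J. Forster, M. Warmuth. Relative expected instantaneous loss bounds. Journal of Computer and System Sciences, 2002.
13. T. Gärtner, P. Flach, S. Wrobel. On graph kernels: hardness results and efficient alternatives. COLT 2003.
14. C. Gentry, C. Peikert, V. Vaikuntanathan. Trapdoors for hard lattices and new cryptographic constructions. STOC 2008.
15. M. Jerrum, A. Sinclair, E. Vigoda. A polynomial-time approximation algorithm for the permanent of a matrix with nonnegative entries. Journal of the ACM, 2004.
16. M. Kearns, L. Valiant. Cryptographic limitations on learning Boolean formulae and finite automata. Journal of the ACM, 1994.
17. B. Kiani, T. Le, H. Lawrence, S. Jegelka, M. Weber. On the hardness of learning under symmetries. ICLR 2024.
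18. E. Kushilevitz, Y. Mansour. Learning decision trees using the Fourier spectrum. SIAM Journal on Computing, 1993.
19. S. Ling, D. H. Phan, D. Stehlé, R. Steinfeld. Hardness of k-LWE and applications in traitor tracing. CRYPTO 2014.
20. M. Lou, G. Bresler, A. Pananjady. Computationally efficient reductions between some statistical models. Preprint, 2024.
21. S. Mei, T. Misiakiewicz, A. Montanari. Learning with invariances in random features and kernel models. COLT 2021.
22. R. O'Donnell, J. Wright, C. Wu, Y. Zhou. Hardness of robust graph isomorphism, Lasserre gaps, and asymmetry of random graphs. SODA 2014.
23. O. Regev. On lattices, learning with errors, random linear codes, and cryptography. Journal of the ACM, 2009.
24. A. Soleymani, B. Tahmasebi, S. Jegelka, P. Jaillet. Learning with exact invariances in polynomial time. ICML 2025. arXiv:2502.19758.
25. A. Soleymani, B. Tahmasebi, P. Jaillet, S. Jegelka. Efficient learning and symmetry discovery under exact invariances. COLT 2026. arXiv:2609.07031.
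26. M. J. Song, I. Zadik, J. Bruna. On the cryptographic hardness of learning single periodic neurons. NeurIPS 2021.
27. L. Stockmeyer. The complexity of approximate counting. STOC 1983.
28. B. Tahmasebi, S. Jegelka. The exact sample complexity gain from invariances for kernel regression. NeurIPS 2023.
29. B. Tahmasebi, M. Weber, S. Jegelka. Data augmentation: a Fourier analysis perspective. COLT 2026. arXiv:2606.24418.
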